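# The limit of adaptation for boundary FDR control with positively dependent nulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Support Line (SL) procedures estimate the proportion of true nulls and control the boundary false discovery rate (bFDR) for independent $p$-values. We determine how much adaptation remains possible when the uniform null $p$-values share one totally positive latent factor and are independent of the non-nulls. Suppose a procedure has bFDR at most $q$ in all such models. Run it on i.i.d. $p$-values with cdf $F$ and a continuous, strictly decreasing density $f$ that is unbounded at zero. We show that its threshold reaches $t$ with probability at most $q/\{t+(1-F(t))/f(t)\}$, for every number of tests. Truncated at one, this bound is asymptotically exact for every $f$ and $t$. It identifies the limit of Hommel's estimate as the smallest null proportion that can safely be plugged into SL. A support line drawn through a fixed pivot reaches this limit with asymptotic control in regular models, and a randomized version does so with finite-sample control. By comparison, SL and two-stage SL have worst-case bFDR $q\log(e/q)+O(q)$ in this class. Storey's adjustment with parameter $\lambda\ge q$ has asymptotic worst case exactly $1-(1-q)(1-\lambda)$ over regular models.

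## 1 Introduction

A list of discoveries can be reliable on average while its last entries are poor bets. The boundary false discovery rate (bFDR) addresses this by measuring the chance that the rejection with the largest $p$-value is a true null. For independent $p$-values with uniform nulls, the Support Line (SL) procedure at level $q$ has bFDR $\pi_0q$, where $\pi_0$ is the proportion of true nulls (Soloff et al., 2024; Xiang et al., 2026).

Mostow and Xiang (2026) recover part of the factor $\pi_0$ by running SL at level $q/\hat\pi_0$. They prove bFDR bounds under independence for a two-stage estimator and for Storey-type estimators. In their simulations with positive correlation, the cautious estimators keep control and the aggressive ones do not. They ask which forms of dependence preserve control. Their findings also raise the question of whether a better method could be as powerful as the aggressive estimators under independence and still be robust.

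In this paper we answer these questions for one class of positive dependence. The nulls share a totally positive latent factor, as equicorrelated one-sided Gaussian tests do. The non-nulls are arbitrary but independent of the nulls.

We prove a finite-sample limit on the power, under independence, of every procedure that is valid in this class (Theorem 3.1). We then show that the limit is attained asymptotically (Theorem 3.2). Finally, we compute the asymptotic worst case of the Storey-adjusted procedure exactly, and the worst cases of SL and two-stage SL up to an additive $O(q)$ (Theorems 3.3 and 3.4).

One conclusion is unexpected. The unadjusted SL procedure fails in this class, by a factor of at least $\log(e/q)$. Yet a pivoted support line, which always rejects at least as much, has asymptotic bFDR at most $q$ in the same models. The right amount of adaptation therefore restores control.

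## 2 Background

### 2.1 Boundary FDR and the adaptive SL procedures

Fix $q\in(0,1)$. Let $p_{(1)}\le\dots\le p_{(m)}$ be the ordered $p$-values, with $p_{(0)}=0$. A *procedure* $\mathcal R$ is any rule, possibly randomized, that rejects the hypotheses with the $R$ smallest $p$-values. Its threshold is $\tau=p_{(R)}$, and
$$\mathrm{bFDR}(\mathcal R)=\mathbb P(R>0,\ H_{(R)}\text{ is true}).$$
Ties in an argmax are resolved in favor of the largest index. The procedures studied by Mostow and Xiang (2026) include the following.

- **SL** at level $\ell$ takes $R=\operatorname{argmax}_k\{\ell k/m-p_{(k)}\}$. Its threshold is nondecreasing in $\ell$. The default level is $q$.
- **Two-stage SL (TSSL)** first runs SL at level $q$, obtaining $R_1$ rejections. Unless $R_1\in\{0,m\}$, it then runs SL at level $qm/(m-R_1)$.
- **Storey$(\lambda)$**, for $\lambda\in[q,1)$, runs SL at level $q/\hat\pi_0^\lambda$ over the ranks with $p_{(k)}\le q$. Here $\hat\pi_0^\lambda=(1+\#\{i:p_i>\lambda\})/\{m(1-\lambda)\}$.
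- **Adaptive Storey (AS)** moves $\lambda$ up a fixed finite grid in $[q,1)$ until $\hat\pi_0^\lambda$ fails to decrease (Gao, 2025). If this never happens, we take it to stop at the last grid point $\lambda_{\max}$.

### 2.2 Positive dependence

Let $\mathcal M_m$ be the set of models for $m$ hypotheses, with fixed truth statuses, that satisfy the following conditions for a latent $W\sim\text{Uniform}(0,1)$.

1. Given $W=w$, the null $p$-values are i.i.d. with density $g(w,\cdot)$ on $(0,1)$.
2. $\int_0^1g(w,t)\,dw=1$ for all $t$, so each null $p$-value is uniform.
3. $g$ is totally positive of order two:
$$g(v,t')\,g(w,t)\le g(v,t)\,g(w,t')\qquad\text{for } v<w,\ t<t'.\tag{1}$$
4. The vector of non-null $p$-values is independent of $W$ and the nulls. Its law is arbitrary.

This is a latent-variable case of the PRDS condition of Benjamini and Yekutieli (2001). It includes independence, for which $g\equiv1$.

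For asymptotic statements we use the two-groups version. Each hypothesis is independently true with probability $\pi_0\in(0,1)$, and the non-nulls are i.i.d. with density $f_1$. We call such a model *regular* if:

- $f_1$ and every $g(w,\cdot)$ are continuous on $(0,1)$;
- $f_1(0+)=\infty$;
- $\int_t^1g(w,u)\,du>0$ for all $w$ and all $t<1$.

Gaussian nulls with equicorrelation $\rho\in[0,1)$, together with independent Gaussian shift alternatives, form a regular model. Define
$$B_m(\mathcal R)=\sup_{\mathcal M_m}\mathrm{bFDR}(\mathcal R),\qquad B_\infty(\mathcal R)=\sup_{\text{regular models}}\ \limsup_{m\to\infty}\ \mathrm{bFDR}(\mathcal R).$$
Conditioning on the truth statuses shows that the bFDR in a regular model is at most $B_m$.

### 2.3 Related work

The closest result is due to Li, Zhen and Deng (2026). They find the exact worst-case bFDR of the unadjusted SL procedure under PRDS, and it tends to one. Their extremal model with uniform nulls places the non-nulls just below the smallest null, which condition 4 excludes. Mostow, Ignatiadis and Xiang (2026) prove that SL controls the bFDR under PRDS when $m=2$. They and Ramdas (2026) also give adaptive rules that retain every SL rejection. Zhang et al. (2026) obtain control under arbitrary dependence by closed testing. These works analyze particular procedures, whereas our power limit applies to all procedures.

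For the ordinary FDR, Blanchard and Roquain (2009) recommended Storey's estimator with $\lambda=q$ under dependence. The constant $q\log(e/q)$ also appears in the FDR-linking theorem of Su (2018), where the non-nulls may depend arbitrarily on the nulls.

## 3 The limit of adaptation

Let $\mathcal F$ be the set of continuous, strictly decreasing densities on $(0,1]$ with $f(0+)=\infty$. Write $\mathbb P_f$ for the law of $m$ i.i.d. $p$-values with density $f$. For $f\in\mathcal F$ with cdf $F$, define
$$\eta_f(t)=t+\frac{1-F(t)}{f(t)}=\int_0^1\min\Big\{1,\frac{f(u)}{f(t)}\Big\}\,du,\qquad 0<t<1.\tag{2}$$
This is the point at which the tangent to $F$ at $t$ reaches height one. It increases continuously and strictly from $0$ to $1$. Let $t_q(f)\in(0,q)$ be the solution of $\eta_f(t)=q$.

**A bound for every procedure.** Our first result converts power under independence into error under dependence. All proofs are in Section 6.

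**Theorem 3.1.** *Let $f\in\mathcal F$ and $t\in(0,1)$. There is a regular model in which, for every $m$ and every procedure,*
$$\mathrm{bFDR}(\mathcal R)\ \ge\ \eta_f(t)\,\mathbb P_f(\tau\ge t).$$
*In particular, $B_m(\mathcal R)\le q$ implies $\mathbb P_f(\tau\ge t)\le q/\eta_f(t)$.*

So a valid procedure cannot reach any $t>t_q(f)$ with probability tending to one. We can express this in terms of a null proportion. The derivative of $(1-F(t))/(q-t)$ has the sign of $\eta_f(t)-q$. Hence $t_q(f)$ is its unique minimizer on $[0,q)$, and
$$\bar\pi_q(f):=\min_{0\le t<q}\frac{1-F(t)}{1-t/q}=q\,f(t_q(f)).\tag{3}$$
Thus $t_q(f)$ is the limiting threshold of SL at level $q/\bar\pi_q(f)$. Goeman et al. (2019) showed that the minimum in (3) is the limit of the null proportion estimate in Hommel's (1988) procedure.

**Remark 3.1.** By Theorem 3.1, a plug-in SL procedure has $B_\infty>q$ if its estimator converges to a value below $\bar\pi_q(f)$ at even one $f\in\mathcal F$. Storey's estimator with $\lambda\ge q$ does so at every $f\in\mathcal F$, because
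$$\bar\pi_q(f)>\frac{1-F(t_q)}{1-t_q}>\frac{1-F(\lambda)}{1-\lambda}.$$

**Pivoted support line.** The pivoted SL procedure (PSL) is the empirical version of (3). It rejects everything if $p_{(m)}\le q$, and otherwise takes
$$R=\operatorname*{argmax}_{0\le k<m}\ \frac{q-p_{(k)}}{m-k}.$$
On the plot of $p_{(k)}$ against $k$, it rotates a line about the point $(m,q)$ until the line supports the plot from below. The resulting slope is at least $q/m$, so PSL makes every rejection that SL makes.

**Binned version.** For a finite-sample guarantee, choose integers $N=N_m\ge2$ with $N\to\infty$ and $N^3/\sqrt m\to0$. Put $a=q-3N^3/\sqrt m$, and reject nothing if $a\le0$. Otherwise let $t_j=ja/N$ and $S_m(t)=\#\{i:p_i>t\}/m$, and proceed in two steps.

1. Draw $\xi\sim\text{Uniform}(1/N,2/N)$ independently of the data, and compute
$$\hat\jmath=\operatorname*{argmax}_{0\le j<N}\ \frac{a-t_j}{S_m(t_j)+\xi}.$$
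2. If $\hat\jmath=0$, reject nothing. Otherwise the bin $(t_{\hat\jmath-1},t_{\hat\jmath}]$ contains at least one $p$-value. Choose one of these uniformly at random as the threshold.

**Theorem 3.2.** *For every $q\in(0,1)$:*

*(i) the binned procedure has $B_m\le q$ for every $m$;*

*(ii) PSL has $B_\infty=q$;*

*(iii) for every $f\in\mathcal F$, both thresholds converge to $t_q(f)$ in $\mathbb P_f$-probability.*

Together, the two theorems give the exact power envelope.

**Corollary 3.1.** *For every $f\in\mathcal F$ and $t\in(0,1)$,*
$$\lim_{m\to\infty}\ \sup_{\mathcal R:\,B_m(\mathcal R)\le q}\mathbb P_f(\tau\ge t)=\min\Big\{1,\frac q{\eta_f(t)}\Big\}.$$

**Storey adjustments.** The bound in Theorem 3.1 is also tight for Storey's procedure.

**Theorem 3.3.** *For $\lambda\in[q,1)$,*
$$B_\infty(\mathrm{Storey}(\lambda))=1-(1-q)(1-\lambda),\qquad B_\infty(\mathrm{AS})\ge1-(1-q)(1-\lambda_{\max}).$$
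*Suppose a procedure mimics the oracle: for every $f\in\mathcal F$ with $f(1)>0$, its threshold converges in $\mathbb P_f$-probability to the solution of $f(1)/f(t)=q$. Then it has $B_\infty=1$.*

The choice $\lambda=q$, recommended by Mostow and Xiang (2026) on the basis of simulations, therefore minimizes $B_\infty$ over $\lambda\in[q,1)$. It gives $2q-q^2$.

**SL and two-stage SL.** A procedure can also fail without passing $t_q(f)$, as SL itself does.

**Theorem 3.4.** *For every $q\in(0,1)$, both SL and TSSL have $B_\infty\ge q\log(e/q)$. Conversely, for every $m$,*
$$B_m(\mathrm{SL})\le q\log(e/q)+q,\qquad B_m(\mathrm{TSSL})\le q\log(e/q)+3q.$$

**Remark 3.2.** Informally, the difference between SL and PSL arises as follows. When $W$ decreases, extra nulls may land far below the threshold, which depletes the null density near it. With a fixed slope, this can pull the threshold down to a place where nulls are unusually dense. The pivoted line steepens in response to the same depletion. This cancels the effect except for small values of $W$, and Lemma 6.3 shows that those values fit within the error budget.

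## 4 Numerical illustration

Take $f(t)=1/(2\sqrt t)$, for which the oracle null proportion is $f(1)=1/2$. SL at level $\ell<2$ rejects a limiting fraction $x=\ell/2$ of the hypotheses, and $\eta_f=1-(1-x)^2$ at its threshold. The table evaluates the resulting closed forms at $q=0.2$. The last column is the worst case over all regular models, from Section 3.

| Procedure | Limiting fraction rejected | $\eta_f$ at the threshold | $B_\infty$ |
|---|---|---|---|
| SL | $q/2=0.100$ | 0.19 | $\ge0.52$ |
| PSL | $1-\sqrt{1-q}\approx0.106$ | 0.20 | $0.20$ |
| TSSL | $q/(2-q)\approx0.111$ | 0.21 | $\ge0.52$ |
| Storey$(0.2)$ | $q(1+\sqrt\lambda)/2\approx0.145$ | 0.27 | $0.36$ |
| Storey$(1/2)$ | $q(1+\sqrt\lambda)/2\approx0.171$ | 0.31 | $0.60$ |
| Oracle-mimicking | $q=0.200$ | 0.36 | $1$ |

Here the oracle doubles the number of SL rejections. A procedure that is valid on $\mathcal M_m$ can guarantee a gain of only about 6%.

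## 5 Discussion

**Dependence.** Theorem 3.1 applies to any class containing $\mathcal M_m$, including all PRDS models. Theorem 3.2 and the upper bound in Theorem 3.3 use condition 4. They do not cover the simulations of Mostow and Xiang (2026), in which the factor also moves the non-nulls. Our worst-case models are not Gaussian, so they do not contradict those simulations either.

**Finite samples.** The correction $3N^3/\sqrt m$ is far too large for ordinary sample sizes. The binned procedure serves to show that Theorem 3.1 cannot be improved. For PSL itself we have proved only asymptotic control, and we do not know whether $B_m(\mathrm{PSL})\le q$ for every $m$.

## 6 Proofs

Write
$$F_0(t\mid w)=\int_0^tg(w,u)\,du,\qquad S_0=1-F_0,\qquad G(w\mid t)=\int_0^wg(v,t)\,dv,$$
$$C(w,t)=\int_0^tG(w\mid u)\,du=\int_0^wF_0(t\mid v)\,dv.$$
In a regular model, the $p$-values given $W=w$ are i.i.d. with density $f_w=\pi_0g(w,\cdot)+(1-\pi_0)f_1$. Let $F_w$ be their cdf, $S_w=1-F_w$, and $\mathrm{lfdr}_w=\pi_0g(w,\cdot)/f_w$. The lemmas are collected in Section 6.1.

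### Proof of Theorem 3.1

We hide the density $f$ in one state of a two-state factor. Mixtures with a rare unfavorable state are a familiar device in sharpness proofs; see Lehmann and Romano (2005).

Put $h=f(t)$, $\eta=\eta_f(t)$ and $r(u)=\min\{1,f(u)/h\}$. Then $r$ is nonincreasing, and it integrates to $\eta$ by (2). Define
$$\pi_0=\eta h=\int_0^1\min\{f,h\},\qquad f_1=\frac{(f-h)_+}{1-\pi_0},\qquad g(w,u)=\begin{cases}r(u)/\eta,&w\le\eta,\\ (1-r(u))/(1-\eta),&w>\eta.\end{cases}$$
Both margins of $g$ are uniform, and (1) holds because $r$ is nonincreasing. The regularity conditions follow from $f\in\mathcal F$.

For $w\le\eta$ we have $f_w=\min\{f,h\}+(f-h)_+=f$. So given $W\le\eta$, the $p$-values have law $\mathbb P_f$. Every non-null $p$-value is almost surely below $t$, so the boundary rejection is null whenever $\tau\ge t$. Hence
$$\mathrm{bFDR}\ge\mathbb P(W\le\eta,\ \tau\ge t)=\eta\,\mathbb P_f(\tau\ge t).\qquad\square$$

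### Proof of Theorem 3.2

**Part (iii).** Under $\mathbb P_f$, the PSL threshold eventually maximizes $(q-t)/S_m(t)$ over $[0,q]$. This function and $(a-t)/(S_m(t)+\xi)$ both converge uniformly on $[0,q]$ to $(q-t)/(1-F(t))$. The limit is continuous and has the unique maximizer $t_q(f)$. Since the bin width tends to zero, both thresholds converge to $t_q(f)$.

**Part (i).** Assume that $a>0$ and that there are $m_0\ge1$ nulls, and put $\pi_0=m_0/m$. Condition throughout on the non-null $p$-values. By condition 4, this does not change the law of $W$ and the nulls. Let
$$S_w(t)=\mathbb E[S_m(t)\mid W=w],\qquad\gamma=\sup_t|S_m(t)-S_W(t)|.$$
Then $S_w(t)$ is $\pi_0S_0(t\mid w)$ plus a nonnegative term free of $w$. The empirical cdf of $n$ i.i.d. variables deviates uniformly from their cdf by more than $x$ with probability at most $2e^{-2nx^2}$ (Massart, 1990). Integrating this bound gives $\mathbb E\gamma\le\pi_0\cdot1.5/\sqrt{m_0}\le1.5/\sqrt m$.

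Let $j(w)$ be defined like $\hat\jmath$, with $S_w$ in place of $S_m$ and the same $\xi$.

*Step 1: the population rule.* Fix $\xi$. For $1\le j<N$, let $\bar g_j(w)$ be the average of $g(w,\cdot)$ over $(t_{j-1},t_j]$, and put
$$\psi(w,j)=(a-t_j)\bar g_j(w)+F_0(t_j\mid w),\qquad\Psi(w,j)=\int_0^w\psi(v,j)\,dv.$$
Then $\Psi(w,j)$ is the value at $a$ of the line through the graph of $C(w,\cdot)$ at $t_{j-1}$ and $t_j$. Since $C(w,\cdot)$ is concave by Lemma 6.1, $\Psi$ is nonincreasing in $j$. Also $\Psi(1,j)=a$.

Suppose $w<w'$ and $j=j(w)<j'=j(w')$. In state $v$, the index $j'$ scores at least as high as $j$ exactly when
$$(a-t_{j'})\frac{S_v(t_j)-S_v(t_{j'})}{t_{j'}-t_j}-S_v(t_{j'})-\xi\ge0.$$
The left side is $\pi_0D(v)$ plus a term free of $v$, where $D$ is as in Lemma 6.2 with $s=t_j$, $s'=\lambda=t_{j'}$ and $b=a-t_{j'}$. It is negative at $w$, by the tie-breaking rule, and nonnegative at $w'$. Hence $D(w)<D(w')$.

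By Lemma 6.2, the line through the graph of $C(w',\cdot)$ at $t_j$ and $t_{j'}$ has value at least $w'$ at $a$. Concavity then gives $\Psi(w',j+1)\ge w'$. Put $\theta(w)=\max\{j(w),1\}$, which is at most $j(w)+1$. Lemma 6.3 applies and yields
$$\int_0^1\min\{1,\psi(w,\theta(w))\}\,dw\le a.\tag{4}$$

*Step 2: the two rules rarely disagree.* Let $S$ be either $S_m$ or $S_W$. The index $j'>j$ scores at least as high as $j$ exactly when
$$\xi\le x_{jj'}:=\frac{(N-j')S(t_j)-(N-j)S(t_{j'})}{j'-j}.$$
So the selected index is at least $l$ exactly when $\xi\le\max_{j'\ge l}\min_{j<l}x_{jj'}$. Replacing $S_m$ by $S_W$ moves this cutoff by at most $2N\gamma$. The variable $\xi$ has density $N$ and is independent of $W$ and the data. A union bound over $1\le l<N$ gives
$$\mathbb P(\hat\jmath\ne j(W))\le2N^2(N-1)\,\mathbb E\gamma.\tag{5}$$

*Step 3: the null fraction in the selected bin.* Suppose $W=w$ and $\hat\jmath=j\ge1$. Let $\nu$ be the fraction of nulls among the $p$-values in bin $j$. This is the conditional probability that the boundary rejection is null. Put $\Delta=S_m(t_{j-1})-S_m(t_j)$ and $y=S_m(t_j)+\xi$.

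Since $j$ scores at least as high as $j-1$, we have $y\le(N-j)\Delta$. Also $\nu\Delta\le\pi_0(a/N)\bar g_j(w)+2\gamma$. Therefore
$$\nu(y+\gamma)\le\pi_0(a-t_j)\bar g_j(w)+2N\gamma.$$
Now $y+\gamma\ge\max\{1/N,\ \pi_0S_0(t_j\mid w)\}$. It follows that $\nu'=(\nu-2N^2\gamma)_+$ satisfies $\nu'S_0(t_j\mid w)\le(a-t_j)\bar g_j(w)$. Adding $\nu'F_0(t_j\mid w)\le F_0(t_j\mid w)$ gives $\nu'\le\psi(w,j)$. Hence
$$\nu\le\min\{1,\psi(w,j)\}+2N^2\gamma.\tag{6}$$

Combining (4), (5) and (6) gives $\mathrm{bFDR}\le a+2N^3\,\mathbb E\gamma\le q$.

**Part (ii).** Theorem 3.1 and part (iii), with $t\uparrow t_q(f)$, give $B_\infty\ge q$. We prove the upper bound for PSL and Storey$(\lambda)$ together.

Fix a regular model. Given $W=w$, the threshold eventually maximizes over $[0,q]$ a function that converges uniformly, almost surely, to the objective below. We also define $b_t$ and $\lambda_t$ in each case:
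$$\begin{array}{lll}\text{PSL:}&(q-t)/S_w(t),&(b_t,\lambda_t)=(q-t,\ t);\\[2pt] \text{Storey}(\lambda):&q(1-\lambda)F_w(t)-tS_w(\lambda),&(b_t,\lambda_t)=(q(1-\lambda),\ \lambda).\end{array}$$
The sum $\beta=b_t+\lambda_t$ does not depend on $t$, and it is the bound we must prove. Set
$$\psi(w,t)=b_t\,g(w,t)+F_0(\lambda_t\mid w),\qquad\Psi(w,t)=\int_0^w\psi(v,t)\,dv=b_tG(w\mid t)+C(w,\lambda_t).$$
Then $\Psi(1,t)=\beta$. Also $\Psi$ is nonincreasing in $t\in(0,q]$, because $G(w\mid\cdot)$ is.

*Step 1: the lfdr at a maximizer.* Let $\Theta(w)$ be the compact set of maximizers of the limiting objective. It excludes $0$ because $f_w(0+)=\infty$, and for PSL it also excludes $q$. At $t\in\Theta(w)$ the left derivative of the objective is nonnegative, so
$$b_tf_w(t)\ge S_w(\lambda_t)\ge\pi_0S_0(\lambda_t\mid w)>0.$$
Thus $\mathrm{lfdr}_w(t)\,S_0(\lambda_t\mid w)\le b_tg(w,t)$. As in the derivation of (6), this gives $\mathrm{lfdr}_w(t)\le\min\{1,\psi(w,t)\}$.

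Let $\theta(w)$ be the largest maximizer of $\psi(w,\cdot)$ over $\Theta(w)$. It is measurable by the measurable maximum theorem. Lemma 6.4 and the reverse Fatou lemma give
$$\limsup_m\mathrm{bFDR}\le\int_0^1\min\{1,\psi(w,\theta(w))\}\,dw.$$

*Step 2: the hypothesis of Lemma 6.3.* Suppose $w<w'$ and $s=\theta(w)<s'=\theta(w')$. Let $D$ be as in Lemma 6.2 with $(b,\lambda)=(b_{s'},\lambda_{s'})$. In state $v$, the objective at $s'$ minus the objective at $s$ has the sign of
$$b_{s'}\frac{F_v(s')-F_v(s)}{s'-s}-S_v(\lambda_{s'}).$$
This is $\pi_0D(v)$ plus a term free of $v$. It is nonpositive at $w$ and nonnegative at $w'$, so $D(w)\le D(w')$.

We claim that $S_0(\lambda_{s'}\mid w)<S_0(\lambda_{s'}\mid w')$. If not, the two are equal by Lemma 6.1(b). Lemma 6.1(a) then gives $g(w',\cdot)\le g(w,\cdot)$ on $(0,\lambda_{s'}]$. These functions are continuous and have equal integrals there, so they coincide. The two states therefore have the same objective and the same $\psi$ on $(0,s']$. So $s$ and $s'$ both lie in $\Theta(w)\cap\Theta(w')$. Now $\theta(w)=s$ forces $\psi(w,s)>\psi(w,s')$, while $\theta(w')=s'$ forces $\psi(w,s)\le\psi(w,s')$. This contradiction proves the claim.

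Lemma 6.2 now gives (7). In both cases the left side of (7) is at most $\Psi(w',s)$, because $C(w',s')-C(w',s)\le(s'-s)G(w'\mid s)$. So $\Psi(w',\theta(w))\ge w'$, and Lemma 6.3 bounds the integral in Step 1 by $\beta$. $\square$

### Proof of Corollary 3.1

The upper bound is Theorem 3.1. For the lower bound, fix $\alpha$ with $\max\{q,\eta_f(t)\}<\alpha<1$. With probability $q/\alpha$, run the binned procedure at level $\alpha$, and otherwise reject nothing. This rule has $B_m\le q$. Since $t_\alpha(f)>t$, it satisfies $\mathbb P_f(\tau\ge t)\to q/\alpha$. Let $\alpha$ decrease to $\max\{q,\eta_f(t)\}$. $\square$

### Proof of Theorem 3.3

The upper bound for Storey$(\lambda)$ was proved with Theorem 3.2(ii). For the lower bound, fix $0<\varepsilon<\min\{q,1-q\}/2$. Choose an integrable, continuous, strictly decreasing function $\varphi$ with
$$\varphi(0+)=\infty,\qquad\varphi(q/2)=1,\qquad\varphi(\lambda-\varepsilon)=1-\varepsilon,$$
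that falls linearly from $q+\varepsilon$ to $q-\varepsilon$ on $[\lambda,1]$. Let $f\in\mathcal F$ be proportional to $\varphi$.

Under $\mathbb P_f$, we have $\hat\pi_0^\lambda\to(1-F(\lambda))/(1-\lambda)=qf(q/2)$. So the Storey threshold converges to $q/2$. Theorem 3.1 with $t\uparrow q/2$ gives
$$B_\infty\ge\eta_f(q/2)=\int_0^1\min\{1,\varphi\}\ge(1-\varepsilon)(\lambda-\varepsilon)+q(1-\lambda).$$
As $\varepsilon\to0$, the right side tends to $1-(1-q)(1-\lambda)$.

For AS, use the same $f$ with $\lambda=\lambda_{\max}$. The function $(1-F(u))/(1-u)$ is strictly decreasing, so the search reaches $\lambda_{\max}$ with probability tending to one. The same bound follows.

Finally, $f(1)<qf(q/2)$, so the oracle threshold for $f$ exceeds $q/2$. The displayed bound therefore holds for an oracle-mimicking procedure, for every $\lambda$. Let $\varepsilon\to0$ and $\lambda\to1$. $\square$

### Proof of Theorem 3.4

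**Upper bounds.** We use Lemma 2 of Soloff et al. (2024). It states that, with the other $p$-values fixed, the values of $p_i$ for which $p_i$ is the threshold of SL at level $\ell$ form a set of Lebesgue measure at most $\ell/m$.

The SL threshold is at most $q$. By Lemma 6.1(c), the error probability given $W=w>q$ is therefore at most $q/(w-q)$. Hence
$$B_m(\mathrm{SL})\le q+\int_0^1\min\{1,q/x\}\,dx=q+q\log(e/q).$$

For TSSL we use the leave-one-out level from Mostow and Xiang (2026). Fix a null $i$ and the other $p$-values. Let $R'$ be the first-stage count when $p_i$ is replaced by $1$, and put $\ell'=qm/(m-R')$. Inserting $p_i$ adds the nondecreasing function $(q/m)1\{t\ge p_i\}$ to the first-stage objective. So $R_1\ge R'$, with equality when $p_i$ is not rejected in the first stage.

Suppose $p_i$ is the TSSL threshold. If it was not rejected in the first stage, the second-stage level is $\ell'$. If it was, then it is the SL threshold at level $q\le\ell'$. In that case it is also either the largest $p$-value or the SL threshold at level $qm/(m-R_1)\ge\ell'$. By monotonicity in the level, $p_i$ is the SL threshold at level $\ell'$ in every case. So it lies in a set of measure at most
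$$\frac q{m-R'}\le\frac q{1+\#\{\text{nulls }j\ne i:p_j>q\}}.$$

The first-stage threshold is at most $q$. The second stage, with $R$ rejections, raises it by at most $q(R-R_1)/(m-R_1)\le q$. Thus $p_i\le2q$. Recall that $\mathbb E[1/(1+Y)]\le1/(m_0s)$ for $Y\sim\text{Binomial}(m_0-1,s)$. Summing over the nulls and using Lemma 6.1(c), the error probability given $W=w>3q$ is at most
$$\frac q{S_0(q\mid w)(w-2q)}\le\frac{qw}{(w-q)(w-2q)}\le\frac q{w-3q}.$$
Integrating as before gives $B_m(\mathrm{TSSL})\le3q+q\log(e/q)$.

**Lower bound.** We build a factor with $J$ states. In state $j$ the threshold falls in a cell where the null density is about $1/w_j$, with $w_j$ the total probability of the first $j$ states.

*Step 1: the nulls.* Fix $J\ge2$ and $\pi\in(0,1)$. Let $w_0=0$ and $w_j=q^{(J-j)/(J-1)}$ for $1\le j\le J$. State $j$ is the event $W\in(w_{j-1},w_j]$, of probability $\omega_j=w_j-w_{j-1}$. For $\varepsilon\in(0,1/4)$, put
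$$x_1=\varepsilon,\qquad x_i=\varepsilon^{(J+1)(J+1-i)}\quad(2\le i\le J+1),\qquad P_{ji}=c_j\,\varepsilon^{(j-i)_+}x_i,$$
where $c_j\le1$ is chosen so that $\sum_iP_{ji}=1$.

Let $L_i=\sum_j\omega_jP_{ji}$ and $s_i=L_1+\dots+L_i$, with $s_0=0$. In state $j$, give the nulls density $g_{ji}=P_{ji}/L_i$ on $(s_{i-1},s_i]$. Both margins are uniform, and (1) follows from the convexity of $x\mapsto x_+$.

As $\varepsilon\to0$, we have $c_j\to1$, $s_J\to0$, $g_{j,J+1}\to1$, and
$$g_{ji}\to1\{j\le i\}/w_i\qquad(i\le J).$$
Take $\varepsilon$ small enough that $\pi g_{ji}<1/q$ for all $i,j$, that $s_J<q(1-\pi)$, and that for $2\le j\le J$,
$$c_j-c_{j-1}\ \ge\ c_jc_{j-1}(\varepsilon^{j-2}-\varepsilon^{j-1})x_1\ \ge\ \varepsilon^J.$$
The first inequality keeps only the $i=1$ term of $1/c_{j-1}-1/c_j$.

*Step 2: the non-null masses.* Let $d_1=0$ and $d_i=(c_{i-1}+c_i)/2$ for $2\le i\le J$. For $i\le J$, put
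$$n_i=L_i/q-\pi d_ix_i.$$
These masses are positive, since $\pi d_ix_i\le\pi g_{ii}L_i<L_i/q$. Their sum is less than $1-\pi$. For $0\le i\le J$, define
$$Z_{ji}=\sum_{l\le i}(\pi P_{jl}+n_l-L_l/q)=\pi\sum_{l\le i}x_l\big(c_j\varepsilon^{(j-l)_+}-d_l\big).$$
The terms of the last sum behave as follows.

- The term $l=1$ is positive.
- The terms with $l>j$ are negative.
- If $j\ge2$, the term $l=j$ is at least $x_j\varepsilon^J/2$. The terms with $2\le l<j$ have total negative part at most $\sum_{2\le l<j}x_l\le2\varepsilon^{J+1}x_j$, which is smaller.

Hence $i=j$ is the unique maximizer of $Z_{ji}$. In particular $Z_{jj}>Z_{j0}=0$.

*Step 3: a regular model.* Let $0<\zeta<\min_iL_i/7$. Interpolate $g(w,\cdot)$ linearly across each interval $(s_i-\zeta,s_i+\zeta)$, $1\le i\le J$. This preserves both margins. It also preserves (1), because mixtures of two likelihood-ratio ordered densities are ordered by their weights.

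Give the nulls total mass $\pi$. Place non-null mass $n_i$ in a continuous bump supported on $[s_i-3\zeta,s_i-2\zeta]$, for $i\le J$. Place the remaining non-null mass in a continuous bump inside $(q,1)$. Let $A_j$ be the resulting cdf in state $j$.

Consider $A_j(t)-t/\ell'$ as $(\zeta,\ell')\to(0,q)$. On $[0,q]$ it is eventually strictly decreasing outside the bumps. Its maximum over bump $i$ tends to $Z_{ji}$. On $[q,1]$ it is at most $1-q/\ell'$, which tends to zero. So for $(\zeta,\ell')$ close to $(0,q)$, all its maximizers lie in bump $j$.

Finally, let $Q$ be a cdf whose density is continuous, decreases strictly from $\infty$ to $0$ on $(0,\zeta]$, and vanishes afterwards. Mix in a proportion $\mu\in(0,1)$ of non-nulls with cdf $Q$. The model is now regular, and its cdf in state $j$ is $\mu Q+(1-\mu)A_j$.

In state $j$, SL at a level converging to $\ell$ has limiting objective
$$\mu Q(t)+(1-\mu)\{A_j(t)-t/\ell'\},\qquad\ell'=(1-\mu)\ell.$$
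Since $Q=1$ on bump $j$, the maximizers still lie there when $(\zeta,\ell')$ is close to $(0,q)$. At each maximizer the mixture density is $1/\ell$, so the lfdr is $\pi\ell'g_{jj}$. By Lemma 6.4, this is the limiting error probability in state $j$.

*Step 4: the two procedures.* For SL we have $\ell=q$, and $\ell'\to q$ as $\mu\to0$.

For TSSL take $\mu=3/4$. The limiting first-stage objective is $\frac34Q(t)+\frac14A_j(t)-t/q$. Its value at $\zeta$ is at least $3/4-\zeta/q$. For $t\ge s_1-3\zeta>4\zeta$ we have $A_j(t)\le t/q+(t+3\zeta)/q\le3t/q$. The objective there is at most $3/4-t/(4q)$, which is smaller.

On $(0,s_1-3\zeta)$ the derivative of the objective changes sign exactly once, at a point of $(0,\zeta)$. This point is therefore the unique maximizer, and $R_1/m$ converges to a limit within $\zeta/q$ of $3/4$. So the second-stage level converges to some $\ell$ for which $\ell'=\ell/4\to q$ as $\zeta\to0$.

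For both procedures we obtain $B_\infty\ge\pi q\sum_j\omega_jg_{jj}$. Letting $\varepsilon\to0$ and then $\pi\to1$ gives
$$B_\infty\ge q\sum_{j=1}^J\frac{\omega_j}{w_j}=q\big\{1+(J-1)(1-q^{1/(J-1)})\big\}.$$
The right side tends to $q\log(e/q)$ as $J\to\infty$. $\square$

### 6.1 Technical lemmas

**Lemma 6.1.** *Let $g$ satisfy conditions 1–3.*

*(a) For $v<w$ and $t\le\lambda$, we have $g(w,t)S_0(\lambda\mid v)\le g(v,t)S_0(\lambda\mid w)$.*

*(b) $S_0(t\mid\cdot)$ is nondecreasing, $G(w\mid\cdot)$ is nonincreasing, and $C(w,\cdot)$ is concave.*

*(c) For $w>t$, we have $g(w,t)\le1/(w-t)$ and $S_0(t\mid w)\ge1-t/w$.*

*Proof.* Integrating (1) over $t'\in(\lambda,1)$ gives (a). Integrating (a) over $t\in(0,\lambda)$ gives $S_0(\lambda\mid v)\le S_0(\lambda\mid w)$. Exchanging the roles of the two arguments gives the claim about $G$, and concavity follows.

For (c), note that $\int_0^wS_0(t\mid v)\,dv=w-C(w,t)\ge w-t$. With (b), this gives the second bound. Integrating (a), with $\lambda=t$, over $v<w$ gives $g(w,t)(w-t)\le1$. $\square$

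**Lemma 6.2.** *Let $0\le s<s'\le\lambda<1$ and $b>0$. Define*
$$D(v)=b\,\frac{F_0(s'\mid v)-F_0(s\mid v)}{s'-s}-S_0(\lambda\mid v).$$
*Let $w<w'$. Suppose either that $D(w)<D(w')$, or that $D(w)\le D(w')$ and $S_0(\lambda\mid w)<S_0(\lambda\mid w')$. Then*
$$b\,\frac{C(w',s')-C(w',s)}{s'-s}+C(w',\lambda)\ \ge\ w'.\tag{7}$$

*Proof.* Inequality (7) says that $\int_0^{w'}D(v)\,dv\ge0$. We show that $D(v)\ge0$ for all $v<w'$.

Write $\sigma(v)=S_0(\lambda\mid v)$, which is nondecreasing. If $\sigma(w')=0$, then $\sigma(v)=0$ for $v<w'$ and the claim is immediate. Otherwise, averaging Lemma 6.1(a) over $t\in(s,s')$ gives
$$D(v)\ge D(w')\,\sigma(v)/\sigma(w')\qquad(v<w').$$
If $D(w')<0$, this gives $D(w)\ge D(w')$, with strict inequality when $\sigma(w)<\sigma(w')$. That contradicts the hypothesis. So $D(w')\ge0$, and the display gives $D(v)\ge0$. $\square$

The next lemma extends the telescoping argument of Benjamini and Yekutieli (2001) to thresholds that need not be monotone in the factor.

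**Lemma 6.3.** *Let $T$ be a finite set of reals or an interval $(0,c]$. Let $\psi:(0,1)\times T\to[0,\infty)$ be measurable, and continuous in its second argument. Suppose $\Psi(w,t)=\int_0^w\psi(v,t)\,dv$ is nonincreasing in $t$, and $\Psi(1,t)=\beta$ for all $t$. Let $\theta:(0,1)\to T$ be measurable and satisfy*
$$w<w',\ \ \theta(w)<\theta(w')\quad\Longrightarrow\quad\Psi(w',\theta(w))\ge w'.$$
*Then $\int_0^1\min\{1,\psi(w,\theta(w))\}\,dw\le\beta$.*

*Proof.* Call $(w,w')$ an ascent if $w<w'$ and $\theta(w)<\theta(w')$. Let $w^*$ be the supremum of $w'$ over all ascents, or $0$ if there are none. The hypothesis gives $w^*\le\beta$.

If $v>w^*$, then $\theta(v)\le\theta(w)$ for every $w<v$. So $\theta$ is nonincreasing on $(w^*,1)$. Moreover, for every ascent $(w,w')$,
$$\Psi(w^*,\theta(v))\ge\Psi(w',\theta(w))\ge w'.$$
Hence $\Psi(w^*,\theta(v))\ge w^*$ for all $v>w^*$.

Put $\theta_n=\theta$ if $T$ is finite, and $\theta_n=2^{\lfloor n\log_2\theta\rfloor/n}\le\theta$ otherwise. On $(w^*,1)$, the function $\theta_n$ takes values $u_1>u_2>\cdots$ on consecutive intervals with endpoints $w^*=v_0\le v_1\le\cdots$. We have $\Psi(v_i,u_i)\le\Psi(v_i,u_{i+1})$ and $\Psi(w^*,u_1)\ge w^*$. So for each $r$,
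$$\int_{w^*}^{v_r}\psi(v,\theta_n(v))\,dv=\sum_{i\le r}\{\Psi(v_i,u_i)-\Psi(v_{i-1},u_i)\}\le\Psi(v_r,u_r)-\Psi(w^*,u_1)\le\beta-w^*.$$
Let $v_r$ increase to $1$, and then let $n\to\infty$. Fatou's lemma gives $\int_{w^*}^1\psi(v,\theta(v))\,dv\le\beta-w^*$. The interval $(0,w^*)$ contributes at most $w^*$ to the integral in the statement. $\square$

**Lemma 6.4.** *In a regular model, condition on $W=w$. Suppose the threshold of a non-randomized procedure eventually maximizes, over a compact interval, a function that converges uniformly almost surely to a fixed continuous limit. Suppose the set $\Theta$ of maximizers of the limit lies in $\{t\in(0,1):f_w(t)>0\}$. Then every limit point of the conditional error probability lies between $\min_\Theta\mathrm{lfdr}_w$ and $\max_\Theta\mathrm{lfdr}_w$.*

*Proof.* Given $W=w$ and all the $p$-values, $H_i$ is true with probability $\mathrm{lfdr}_w(p_i)$. So the conditional error probability is $\mathbb E[\mathrm{lfdr}_w(\tau)1\{R>0\}\mid W=w]$. The distance from $\tau$ to the compact set $\Theta$ tends to zero almost surely, and $\mathrm{lfdr}_w$ is continuous near $\Theta$. Bounded convergence completes the proof. $\square$
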